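# A converse to the analogy theorem in Hoare logic, and the Hyers–Ulam problem for Wasserstein spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The analogy theorem derives Hoare triples for a program from the assumption that it moves every state by at most γ. When the states are data distributions, distances are measured by the Wasserstein or sliced Wasserstein metric. We ask whether the assumption is necessary: does a program satisfying the metric triples move every state by O(γ), up to an isometry?

For Banach state spaces, the Hyers–Ulam theorem gives a positive answer. We prove that the answer is negative for $W_p$ on $\mathbb R^d$ for all $1<p<\infty$ and $d\ge1$, for the quadratic sliced metric, and for $W_1$ on the line. In each case, some map preserves distances up to γ and has γ-dense image, yet lies at infinite distance from every isometry. For $p>1$ the map is bijective.

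For the two quadratic metrics we find the converse that does hold. After an isometry is removed, a distribution with standard deviation σ moves by at most $3\sqrt{\gamma\sigma}+7\gamma$, and the square root is optimal.

For $W_p$ with $p>1$, the expectation of every convex 1-Lipschitz loss nevertheless changes by at most 14γ. For general Lipschitz losses this uniform bound fails.

## 1. Introduction

The analogy theorem of Nikitin [1] gives conditions under which a property survives transfer between data domains. Its main hypothesis is γ-stability: the program moves each state by at most γ. The metric content of its proof is the following.

*A γ-stable program changes the distance to the reference state by at most γ and increases the distance between two states by at most 2γ.*

This is a sufficient condition. Its necessity is not established in [1], and several existing approaches bear on that question.

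The first is the theory of approximate isometries, begun by Hyers and Ulam [2] and developed in [3–5].

*Suppose that a map between real Banach spaces preserves distances up to η, and that its image comes within a bounded distance of every point. Then it is uniformly within 2η of an isometry.*

This settles the converse for vector-valued states, but distributions do not form a Banach space.

The second approach concerns subsets of Banach spaces. Väisälä [6] showed that stability fails for maps from thin unbounded sets into the ambient Euclidean space. The basic example, $(x,0)\mapsto(x,\sqrt{2\eta|x|})$, leaves its domain. In contrast, Looi [7] proved stability for almost surjective self-maps of the cone of positive trace-class operators. Neither result decides the case of self-maps of a Wasserstein space.

The third approach is the classification of exact isometries, due to Kloeckner [8] and to Gehér, Titkos and Virosztek [9,10].

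*For $p\ne2$, every isometry of the $W_p$ space over $\mathbb R^d$ is induced by a rigid motion. For $p=2$ there are additional isometries.*

Alattar, Che and Lenze [11] extend rigidity to many other spaces. They also obtain a qualitative convergence theorem for isometry groups over compact Alexandrov spaces. These results give no error bound for an approximate isometry.

The goal of this work is to decide whether the converse of the analogy theorem holds for the metrics used in [1], and to measure its failure.

## 2. Materials and methods

### 2.1. Formulation of the converse problem in Hoare logic

The state space is $\mathcal P_p$, the set of probability measures on $\mathbb R^d$ with finite $p$-th moment. The metric $D$ is either $W_p$ or, for $p=2$, the sliced metric
$$SW(\mu,\nu)^2=d\int W_2(\mu_\theta,\nu_\theta)^2\,d\theta .$$
Here $\mu_\theta$ is the projection of μ on the unit vector θ, and $d\theta$ is the uniform probability measure on the sphere. Both metrics are complete. For $SW$, this follows from tightness of bounded sequences and lower semicontinuity under weak convergence.

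We use the following notation:

- $|\mu|=|\mu|_p=(\int|x|^pd\mu)^{1/p}=D(\mu,\delta_0)$;
- $m(\mu)$ is the mean, $\mu^\circ$ is the centered measure, and $\sigma(\mu)=|\mu^\circ|$;
- $[t]\mu$ and $\tau_b\mu$ are the images of μ under $x\mapsto tx$ and $x\mapsto x+b$.

Isometries are bijective. The positive constants $c,C$ depend only on $p$, and also on $d$ when $D=SW$.

A program $S$ is identified with its state transformer $\varphi:\mathcal P_p\to\mathcal P_p$. It is **γ-stable** if $D(\varphi\mu,\mu)\le\gamma$ for all μ. Fix a reference state $\mu_0$. Every γ-stable program has the following properties for all $\varepsilon,\delta>0$.

| Property | Label |
|---|---|
| $\{D(\mu,\nu)<\delta-2\gamma\}\ S\ \{D(\varphi\mu,\varphi\nu)<\delta\}$ | (T1) |
| $\{D(\mu,\nu)>\delta+2\gamma\}\ S\ \{D(\varphi\mu,\varphi\nu)>\delta\}$ | (T2) |
| $\{D(\mu,\mu_0)\le\varepsilon-\gamma\}\ S\ \{D(\varphi\mu,\mu_0)\le\varepsilon\}$ | (T3) |
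| $\{D(\mu,\mu_0)>\varepsilon+\gamma\}\ S\ \{D(\varphi\mu,\mu_0)>\varepsilon\}$ | (T4) |
| $\forall\nu\,\exists\mu\ \ D(\varphi\mu,\nu)\le\gamma$ | (T5) |

The triples (T1), (T3) and (T4) are the metric forms of the three conclusions in [1]. We use these forms because a predicate that is exactly δ-stable, as assumed there, is constant on the connected space $\mathcal P_p$. We add (T2) and (T5) to exclude programs that collapse or omit large parts of the state space.

We call a program satisfying (T1)–(T5) a **γ-analogy**. Together, (T1) and (T2) say that
$$\operatorname{dis}\varphi:=\sup_{\mu,\nu}|D(\varphi\mu,\varphi\nu)-D(\mu,\nu)|\le2\gamma .$$
All of (T1)–(T4) hold if $\operatorname{dis}\varphi\le\gamma$ and $\varphi\mu_0=\mu_0$.

An isometry fixing $\mu_0$ is a 0-analogy, so a converse can hold only up to isometries. We therefore study
$$\Delta_\varphi(R)=\inf_{U\text{ isometry}}\ \sup_{|\mu|\le R}D(\varphi\mu,U\mu).$$
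A converse of Hyers–Ulam type would make $\Delta_\varphi$ bounded.

### 2.2. Properties of the metrics

Let $1<p<\infty$, $q=p/(p-1)$ and $r=\max(p,2)$. For $D=W_p$ and $\rho\in\mathcal P_q$, put
$$\langle\mu,\rho\rangle=\max\{\mathbb E\,X\cdot Z:\ X\sim\mu,\ Z\sim\rho\}.$$
For $D=SW$, put $\langle\mu,\rho\rangle=d\int\langle\mu_\theta,\rho_\theta\rangle\,d\theta$. In both cases,
$$\langle\mu,\rho\rangle=m(\mu)\cdot m(\rho)+\langle\mu^\circ,\rho^\circ\rangle,\qquad \langle\mu^\circ,\rho^\circ\rangle\ge0,\qquad \langle\mu,\rho\rangle\le|\mu|\,|\rho|_q .\tag{1}$$
The middle inequality comes from the independent coupling. For $p=2$,
$$D(\mu,\nu)^2=|\mu|^2+|\nu|^2-2\langle\mu,\nu\rangle .\tag{2}$$

The space $L^p(\Omega;\mathbb R^d)$ embeds isometrically in a scalar $L^p$ space. Hence it is uniformly smooth and uniformly convex, independently of $d$ [12]. Uniform convexity takes the form
$$\|X\|,\|Y\|\le M,\quad \|X+Y\|\ge2M-\eta\quad\Longrightarrow\quad\|X-Y\|\le C\eta^{1/r}M^{1-1/r}.\tag{3}$$

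We also need a formula for Busemann functions; compare [13]. Let $J(z)=|z|^{p-2}z$. If $\nu_k\to\nu$, $|\nu|=1$ and $t_k\to\infty$, then
$$D(\mu,[t_k]\nu_k)-t_k|\nu_k|\longrightarrow-\langle\mu,J_\#\nu\rangle .\tag{4}$$

For $p=2$ this follows from (2). For general $W_p$, adjust $t_k$ so that $|\nu_k|=1$. Uniform smoothness gives
$$\|tZ-X\|=t-\mathbb E\,X\cdot J(Z)+o(1),$$
uniformly over $\|Z\|=1$ and $\|X\|=|\mu|$. Minimizing over couplings gives $-\langle\mu,J_\#\nu_k\rangle+o(1)$ for the left side of (4). The formula follows because $J_\#:\mathcal P_p\to\mathcal P_q$ is continuous and $\langle\mu,\cdot\rangle$ is Lipschitz for $W_q$.

### 2.3. Formulation of the converse analogy theorem

**Theorem 1 (converse analogy theorem).** *Let $1<p<\infty$ and $\gamma\ge0$, and let φ satisfy (T1), (T2) and (T5). Then $\varphi=\psi\circ U$, where $U$ is an isometry and the following hold for every state ν.*

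*(a) If $D=W_2$ or $D=SW$, then $D(\psi\nu,\nu)\le3\sqrt{\gamma\,\sigma(\nu)}+7\gamma$.*

*(b) If $D=W_p$, then $D(\psi\nu,\nu)\le C\gamma^{1/r}(\sigma(\nu)+\gamma)^{1-1/r}$.*

*(c) If $D=W_p$ and $f$ is convex and 1-Lipschitz, then $|\int f\,d(\psi\nu)-\int f\,d\nu|\le14\gamma$.*

**Proof of Theorem 1.**

*Step 1: the limit isometry.* We use the rescaling of Hyers and Ulam. Put $K=2\gamma+|\varphi\delta_0|$, so that $\big||\varphi\mu|-|\mu|\big|\le K$.

Let $(X,Y)$ be an optimal coupling of $\varphi\mu$ and $\varphi[2]\mu$. For $SW$, take instead the families of quantile functions of their projections, which lie in a Hilbert space. Then
$$\|X\|\le|\mu|+K,\qquad \|Y-X\|\le|\mu|+K,\qquad \|Y\|\ge2|\mu|-K .$$
By (3), $\|Y-2X\|\le CK^{1/r}(|\mu|+K)^{1-1/r}$. Applying this to $[2^k]\mu$ shows that consecutive terms of $[2^{-k}]\varphi[2^k]\mu$ are at distance $O(2^{-k/r})$. Their limit $U_0\mu$ defines a map that preserves distances, fixes $\delta_0$ and commutes with $[2]$.

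By (T5), choose $\tilde\varphi$ with $D(\varphi\tilde\varphi\nu,\nu)\le\gamma$ for all ν. Since $\operatorname{dis}\tilde\varphi\le4\gamma$, it has a limit map $V$ of the same kind. Moreover,
$$D([2^{-k}]\varphi[2^k]V\nu,\ \nu)\le D(V\nu,\ [2^{-k}]\tilde\varphi[2^k]\nu)+3\gamma2^{-k}\longrightarrow0 .$$
Hence $U_0V=\mathrm{id}$, and $U_0$ is an isometry. The map $\varphi_1=\varphi U_0^{-1}$ satisfies (T1), (T2) and (T5), and its limit map is the identity.

*Step 2: comparison with distant states.* This step adapts the weak stability method for Banach spaces [14]. Let $|\rho|_q=1$, and write $\rho=J_\#\nu$ with $|\nu|=1$. The bounded sequence $|\varphi_1[2^k]\nu|-2^k$ has a limit point $c_\rho$. Apply the distortion bound to μ and $[2^k]\nu$, and use (4) on both distances. This gives
$$|\langle\varphi_1\mu,\rho\rangle-\langle\mu,\rho\rangle-c_\rho|\le2\gamma\qquad\text{for all }\mu .\tag{5}$$

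Suppose that ρ is centered, so that $\langle\cdot,\rho\rangle\ge0$. Taking $\mu=\delta_0$ gives $c_\rho\ge-2\gamma$. Taking μ with $|\varphi_1\mu|\le\gamma$ gives $c_\rho\le3\gamma$.

Next put $b=m(\varphi_1\delta_0)$. Use (5) with $\rho=\delta_e$, $|e|=1$, and subtract the case $\mu=\delta_0$. We obtain $|m(\varphi_1\mu)-m(\mu)-b|\le4\gamma$.

Set $U=\tau_bU_0$ and $\psi=\varphi_1\tau_{-b}$. For every ν and every centered ρ, we have proved
$$-4\gamma|\rho|_q\le\langle\psi\nu,\rho\rangle-\langle\nu,\rho\rangle\le5\gamma|\rho|_q,\qquad |m(\psi\nu)-m(\nu)|\le4\gamma .\tag{6}$$
For arbitrary ρ, formula (1) and the bound $|\rho^\circ|_q\le2|\rho|_q$ then give
$$|\langle\psi\nu,\rho\rangle-\langle\nu,\rho\rangle|\le14\gamma|\rho|_q .\tag{7}$$

*Step 3: the three estimates.* Write $\nu'=\psi\nu$, $\sigma=\sigma(\nu)$ and $\sigma'=\sigma(\nu')$.

(a) Taking $\rho=\nu'^\circ$ in (6) gives $\sigma'\le\sigma+5\gamma$. By (2) and (6),
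$$D(\nu'^\circ,\nu^\circ)^2=\big(\langle\nu,\nu^\circ\rangle-\langle\nu',\nu^\circ\rangle\big)+\big(\langle\nu',\nu'^\circ\rangle-\langle\nu,\nu'^\circ\rangle\big)\le4\gamma\sigma+5\gamma\sigma' .$$
Adding the squared distance between the means yields $D(\nu',\nu)^2\le9\gamma\sigma+41\gamma^2$.

(b) Inequality (7) is unchanged when ν and ν′ are translated together, so assume $m(\nu)=0$. Taking the supremum over $|\rho|_q=1$ gives $|\nu'|\le\sigma+14\gamma$. This settles the case $\sigma=0$.

Otherwise, let $X\sim\nu$ and $Z=J(X/\sigma)$. By (7), there is a coupling with $X'\sim\nu'$ and $\mathbb E\,X'\cdot Z\ge\sigma-14\gamma$. Thus $\|X+X'\|\ge2\sigma-14\gamma$, and (3) applies.

(c) We use the link between convex functions and the pairing; compare [15]. Let $X'\sim\nu'$, let $Z$ be a measurable subgradient of $f$ at $X'$, and let ρ be the law of $Z$. Couple $X\sim\nu$ optimally with $Z$. Then
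$$\mathbb Ef(X')-\mathbb Ef(X)\le\mathbb E\,Z\cdot(X'-X)\le\langle\nu',\rho\rangle-\langle\nu,\rho\rangle\le14\gamma .$$
The opposite inequality is symmetric. ∎

The case $\gamma=0$ gives a test for lower bounds.

**Corollary.** *Let $p>1$, let $U$ be an isometry for $D$, and let $D'$ be $D$ or $W_1$. If φ fixes $\delta_0$ and $[\frac12]\mu$, then*
$$D'(\varphi\mu,\mu)\le6E,\qquad E=\max\big\{D'(\varphi\lambda,U\lambda):\ \lambda=\delta_0,\ [\tfrac12]\mu,\ \mu\big\}.\tag{8}$$

**Proof.** The proof of Theorem 1 gives $U=\tau_bU_0$, where $U_0$ fixes $\delta_0$ and commutes with $[2]$. The first test state gives $|b|\le E$. The second then gives $D'(U_0\mu,\mu)\le4E$, and the third gives $D'(\varphi\mu,U_0\mu)\le2E$. ∎

### 2.4. Effect of reweighting on the metrics

Fix a smooth 1-Lipschitz function $g:\mathbb R^d\to[0,1]$, supported in $|x|\le2$, with $g(0)=1$. Define
$$T_a\mu=e^{ag}\mu/Z_\mu,\qquad Z_\mu=\int e^{ag}d\mu .$$
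Then $T_aT_b=T_{a+b}$, and the density $dT_a\mu/d\mu$ lies between $e^{-|a|}$ and $e^{|a|}$.

**Lemma 1.** *For all sufficiently small $|a|$,*
$$D(T_a\mu,\nu)^p\le D(\mu,\nu)^p+C|a|\,(1+D(\mu,\nu))^{p-1}\qquad(|\mu|\le10),\tag{9}$$
$$D(T_a\mu,T_a\nu)^p\le D(\mu,\nu)^p+C|a|\,D(\mu,\nu)\qquad(|\mu|,|\nu|\le5).\tag{10}$$

In the proofs, $D_0=D(\mu,\nu)$.

**Proof of (9).** Put $\kappa=2|a|$. Then $T_a\mu=(1-\kappa)\mu+\kappa\mu'$ for a probability measure $\mu'\le2\mu$. Since $D^p$ is convex under mixtures,
$$D(T_a\mu,\nu)^p\le(1-\kappa)D_0^p+\kappa(D_0+3|\mu|)^p .$$
This implies (9). ∎

**Proof of (10) for $W_p$.** Let π be an optimal coupling of μ and ν, and let $w(x)$ and $v(y)$ be the two densities. Keep the partial plan $\min(w,v)\pi$ and couple the remaining masses arbitrarily. The total cost is at most
$$e^{|a|}D_0^p+2^{p-1}\int|w(x)-v(y)|\,(|x|^p+|y|^p)\,d\pi .$$
Since $|Z_\mu-Z_\nu|\le C|a|D_0$, we have
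$$|w(x)-v(y)|\le C|a|\,(|g(x)-g(y)|+D_0).$$
If $g(x)\ne g(y)$, one of the two points has norm at most 2. Therefore
$$|g(x)-g(y)|\,(|x|^p+|y|^p)\le C(|x-y|+|x-y|^p).$$
Integrating and using $D_0\le10$ proves (10). ∎

**Proof of (10) for $SW$.** Reweighting does not commute with projection, so we argue by duality. For a signed measure ξ on ℝ, put
$$\|\xi\|_*=\sup\Big\{\int h\,d\xi:\ h(0)=0,\ |h'(0)|\le1,\ \operatorname{Lip}h'\le1\Big\}.$$
Let $\lambda=(T_a\nu-\nu)-(T_a\mu-\mu)$. Let $W_\theta$ and $W'_\theta$ be the $W_2$ distances between the projections before and after reweighting. We first show that
$$(1-4|a|)\,W_\theta'^{\,2}\le W_\theta^2+C\|\lambda_\theta\|_* .\tag{11}$$

The monotone coupling of the reweighted projections is carried by pairs $(x,y)=(z-v(z),z+v(z))$, where $v:\mathbb R\to\mathbb R$ is 1-Lipschitz. On these pairs $|v(0)|\le\max(|x|,|y|)$, so $|v(0)|\le C$. Put $h(z)=4\int_0^zv$ and
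$$u_1(x)=\inf_z\big(2|x-z|^2-h(z)\big),\qquad u_2(y)=\inf_z\big(2|y-z|^2+h(z)\big).$$
Choosing $z=(x+y)/2$ shows that $u_1(x)+u_2(y)\le|x-y|^2$ everywhere.

Both minimized expressions are convex in $z$. For a pair of the coupling, the corresponding $z$ is a critical point of both. Using Taylor's formula, we obtain on such pairs
$$u_1(x)+u_2(y)=|x-y|^2,\qquad |u_1(x)+h(x)|,\ |u_2(y)-h(y)|\le|x-y|^2 .$$
It follows that
$$W_\theta'^{\,2}\le W_\theta^2+\int u_1\,d(T_a\mu-\mu)_\theta+\int u_2\,d(T_a\nu-\nu)_\theta .$$
The variation measure of $T_a\mu-\mu$ is at most $2|a|T_a\mu$, and likewise for ν. Replacing $u_1,u_2$ by $-h,h$ therefore costs at most $4|a|W_\theta'^{\,2}$. This proves (11).

It remains to show that $\int\|\lambda_\theta\|_*\,d\theta\le C|a|D_0$. We compare $SW$ with a negative Sobolev norm; see [16] for related comparisons. Put $N=(d+3)/2$. Since $|\hat\nu(t\theta)-\hat\mu(t\theta)|\le tW_\theta$ for $t>0$, polar coordinates give
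$$\|\nu-\mu\|_{H^{-N}}^2\le CD_0^2\int_0^\infty\frac{t^{d+1}\,dt}{(1+t^2)^N}\le CD_0^2 .$$

The function $G=e^{ag}-1$ is supported in $|x|\le2$, and $G$ and its derivatives are $O(|a|)$. Thus $\xi=G(\nu-\mu)$ satisfies
$$\|\xi\|_{H^{-N}}+\sup_{|k|\le1}|\hat\xi(k)|\le C|a|D_0 .$$
In particular, $|Z_\nu-Z_\mu|=|\hat\xi(0)|\le C|a|D_0$.

Each $\xi_\theta$ is supported in $[-2,2]$, so $\|\xi_\theta\|_*\le C\|\xi_\theta\|_{H^{-2}(\mathbb R)}$. Treating $|k|\le1$ and $|k|>1$ separately, we get
$$\int\|\xi_\theta\|_*^2\,d\theta\le C\int\frac{|\hat\xi(k)|^2\,dk}{|k|^{d-1}(1+|k|^2)^2}\le Ca^2D_0^2 .$$

Finally,
$$\lambda=Z_\nu^{-1}\xi+(Z_\nu^{-1}-1)(\nu-\mu)+(Z_\nu^{-1}-Z_\mu^{-1})\,e^{ag}\mu .$$
The moment bounds and Cauchy–Schwarz give $\|(\nu-\mu)_\theta\|_*\le CW_\theta$ and $\|(e^{ag}\mu)_\theta\|_*\le C$. Hence each of the three terms contributes at most $C|a|D_0$. Integrating (11) and using $D_0\le10$ proves (10). ∎

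## 3. Results

Fix $\gamma>0$ and any reference state $\mu_0$. All three constructions use the following gluing rule.

Suppose that maps $\varphi_k$ preserve pairwise disjoint sets $\mathcal A_k$, equal the identity outside them, and have distortion at most $\gamma/2$. Let φ act as $\varphi_k$ on $\mathcal A_k$ and as the identity elsewhere. On any two states, φ agrees with a composition of at most two of the $\varphi_k$. Hence $\operatorname{dis}\varphi\le\gamma$. We use only large $k$, so that φ also fixes $\mu_0$ and satisfies (T1)–(T4).

### 3.1. Sharpness of the converse theorem on reweighting programs

**Theorem 2.** *Let $D=W_p$ with $1<p<\infty$, or let $D=SW$. Put $\alpha=\min(1/p,\,1-1/p)$. In every dimension there is a bijective γ-analogy φ that fixes all Dirac measures and satisfies*
$$\Delta_\varphi(R)\ge c\,\gamma\,(R/\gamma)^\alpha\qquad\text{for all large }R .$$

**Proof of Theorem 2.** Let $\chi(t)=(1-|t-2|)_+$ and $\mathcal A=\{1<|\mu|<3\}$. For small $s>0$, define
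$$\Phi_s\mu=T_{a(\mu)}\mu,\qquad a(\mu)=s\,\chi(|\mu|).$$
This map fixes all Dirac measures and all states outside $\mathcal A$.

*Bijectivity.* An orbit $\{T_b\mu\}$ is either a point or is parametrized injectively by $b\in\mathbb R$. In the second case, $\Phi_s$ acts on it as $b\mapsto b+s\chi(|T_b\mu|)$.

The derivative of $\log|T_b\mu|^p$ in $b$ is a difference of two averages of $g$. Hence $b\mapsto\chi(|T_b\mu|)$ is 3-Lipschitz, and the action is bijective when $s<1/3$. Thus $\Phi_s$ is a bijection, and it preserves $\mathcal A$.

*Distortion.* Put $D_0=D(\mu,\nu)$, $D_1=D(\Phi_s\mu,\Phi_s\nu)$ and $M=\max(D_0,D_1)$. We may assume that $\mu\in\mathcal A$ and $M>0$. We use the inequality
$$|D_1-D_0|\le|D_1^p-D_0^p|/M^{p-1}.$$

If $|\nu|>5$, then ν is fixed and $M\ge2$. Applying (9) in both directions gives $|D_1-D_0|\le Cs$.

If $|\nu|\le5$, apply (10) with parameter $a(\nu)$, and then (9) with parameter $a(\mu)-a(\nu)$. The latter has absolute value at most $sD_0$. Do the same for $\Phi_s\mu$ and $\Phi_s\nu$ with the opposite parameters. Together these estimates give $|D_1^p-D_0^p|\le CsM$, so
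$$|D_1-D_0|\le\min(M,\ CsM^{2-p}).$$
Since $M\le10$ in this case, we conclude that
$$\operatorname{dis}\Phi_s\le Cs^\beta,\qquad\beta=\min\big(1,\tfrac1{p-1}\big).\tag{12}$$

*Displacement.* Let $\mu_*=\frac12(\delta_0+\delta_z)$ with $|z|=2^{1+1/p}$, so that $|\mu_*|=2$. The map $\Phi_s$ moves mass $e^s/(1+e^s)-\frac12\ge s/5$ from $z$ to 0. For either metric,
$$D(\Phi_s\mu_*,\mu_*)\ge cs^{1/p}.\tag{13}$$

*Gluing.* Put $s_k=(c\gamma4^{-k})^{1/\beta}$ with $c$ small, and let $\varphi_k=[4^k]\Phi_{s_k}[4^{-k}]$. These bijections act on the disjoint shells $4^k<|\mu|<3\cdot4^k$. By (12), they glue to a bijective γ-analogy φ.

By (13), φ moves $[4^k]\mu_*$ by at least $c\gamma(4^k/\gamma)^\alpha$, because $1-1/(p\beta)=\alpha$. It fixes $\delta_0$ and $[\frac12][4^k]\mu_*$. Apply (8) with the largest $k$ such that $2\cdot4^k\le R$. ∎

For $p=2$, the isometry in Theorem 1 satisfies $\sigma(U\mu)\le|U_0\mu|=|\mu|$. Hence every γ-analogy has $\Delta_\varphi(R)\le3\sqrt{\gamma R}+7\gamma$. Theorem 2 shows that this order of growth is attained for both $W_2$ and $SW$.

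### 3.2. Transfer of nonconvex losses

Convexity cannot be removed from Theorem 1(c). The example is modeled on the logarithmic spiral maps of John and Matoušková [17,18], with asymmetry taking the place of the radius.

**Theorem 3.** *Let $D=W_2$ and $d\ge2$. There is a bijective γ-analogy φ such that, for all large $R$ and every isometry $U$,*
$$\sup_{|\mu|\le R}W_1(\varphi\mu,U\mu)\ge c\,\gamma\log(R/\gamma).$$

**Proof of Theorem 3.** Let $O_t$ be rotation by the angle $t$ in a fixed coordinate plane. The asymmetry $\ell(\mu)=\max_tW_2(O_t\mu,\mu)$ is 2-Lipschitz and invariant under $O_t$. Put
$$\Phi_s\mu=O_{a(\mu)}\mu,\qquad a(\mu)=s\,\chi(|\mu|)\log^+\frac1{\ell(\mu)+s}.$$
Since $a$ is invariant under $O_t$, the map $\Phi_s$ is a bijection. We claim that $\operatorname{dis}\Phi_s\le Cs$.

Let $\mu\in\mathcal A$ and let ν be arbitrary. Set
$$F(t)=W_2(O_t\mu,\nu),\qquad w=\min F,\qquad l=\min(\ell(\mu),\ell(\nu)).$$
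We must bound $|F(a(\mu)-a(\nu))-F(0)|$. We have $w\le F\le w+l$, so we may assume $l>0$. By invariance, $\big||\mu|-|\nu|\big|\le w$ and $|\ell(\mu)-\ell(\nu)|\le2w$.

Put $B=|\mu||\nu|\le3(3+w)$. The function $F^2$ is an infimum of functions $\mathbb E|O_tX-Y|^2$, whose second derivatives are at most $2B$. At each point where the Lipschitz function $F$ is differentiable, it follows that
$$w^2\le F(t+h)^2\le F(t)^2+2F(t)F'(t)h+Bh^2\qquad\text{for all }h .$$
Minimizing in $h$ gives $F^2F'^2\le B(F^2-w^2)$. Therefore
$$\operatorname{Lip}F\le\sqrt{2Bl/(w+l)} .$$

If $w>1$, then $\operatorname{Lip}F\le C\sqrt l$ and $|a(\mu)-a(\nu)|\le s\log^+(1/l)$. If $w\le1$, then
$$\operatorname{Lip}F\le C(1+w/l)^{-1/2},\qquad |a(\mu)-a(\nu)|\le sw\log^+(1/l)+s\log(1+2w/l).$$
In both cases the product is at most $Cs$, which proves the claim.

Let $\mu_*$ be uniform on the vertices of a centered regular polygon in the plane of rotation, with radius 2 and $n=\lceil s^{-1/2}\rceil$ vertices. Then $\ell(\mu_*)\le2\pi\sqrt s$. For small $s$,
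$$\tfrac13s\log(1/s)\le a(\mu_*)\le\pi/n .$$
Every rotated vertex is at distance at least $a(\mu_*)$ from the original support. Hence $W_1(\Phi_s\mu_*,\mu_*)\ge\frac13s\log(1/s)$.

Glue as in Theorem 2, with $s_k=c\gamma4^{-k}$, and apply (8) with $D'=W_1$. ∎

### 3.3. The metric $W_1$ on the line

The exponent in Theorem 2 vanishes as $p\to1$. At $p=1$ we use a different mechanism, which shears the graph of the distribution function.

**Theorem 4.** *Let $D=W_1$ and $d=1$. There is a γ-analogy φ with $\Delta_\varphi(R)\ge c\,\gamma\log(R/\gamma)$ for all large $R$.*

Order the plane by $(a,y)\preceq(a_1,y_1)$ if $y+|a-a_1|\le y_1$. For a 1-Lipschitz function $u$, the set $E(u)=\{y<u(a)\}$ is a lower set for this order. For small $s>0$, put
$$Q=[0,1]\times[-1,1],\qquad\omega(y)=\log^+\frac1{\max(|y|,\sqrt s)},\qquad H_\pm(a,y)=(a\pm s\omega(y),\,y),$$
and define
$$h_\pm E=(H_\pm E\cap Q)\cup(E\setminus Q).$$
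We write $|E|$ for area. The shears preserve area, and $|H_\pm Q\,\triangle\,Q|\le4s$ because $\int\omega\le2$. Consequently, whenever $|E\triangle E'|<\infty$,
$$\big|\,|h_\pm E\,\triangle\,h_\pm E'|-|E\,\triangle\,E'|\,\big|\le4s,\qquad|h_+h_-E\,\triangle\,E|\le4s .\tag{14}$$

**Lemma 2.** *If $u$ is 1-Lipschitz, then $h_\pm E(u)$ can be made a lower set by changing it on a subset of $Q$ of area at most $Cs$.*

**Proof of Lemma 2.** The two signs are symmetric. Write $E=E(u)$ and $\tilde E=h_+E$. Call a pair $z\preceq z_1$ *bad* if $z_1\in\tilde E$ and $z\notin\tilde E$.

It suffices to find a set $N\subset Q$ of area $O(s)$ that meets every bad pair. The lower set generated by $\tilde E\setminus N$ then agrees with $\tilde E$ outside $N$. The sets placed in $N$ below are projections of Borel sets, so they are measurable.

Inside the strip $0\le a\le1$ we have $\tilde E=H_+E$, and outside $Q$ we have $\tilde E=E$. In particular, every bad pair has a member in $Q$.

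*Pairs with one member outside the strip.* Suppose that this member lies to the left, and let $(a,y)\in Q$ be the other member.

- If $(a,y)$ is the upper member, the Lipschitz bound gives $u(0)+a\le y<u(a-s\omega(y))$.
- If it is the lower member, then $u(a-s\omega(y))\le y<u(0)-a$.

In both cases, $a\le|y-u(0)|\le a+s\omega(y)$. The points of $Q$ satisfying this have area at most $2s$, and we put them in $N$. The right side of the strip is treated in the same way.

*Pairs inside the strip.* We put in $N$ a member with the smaller value of $|y|$. Suppose that it is the lower member $(a,y)$, and let $(a_1,y_1)$ be the upper one. Then $y_1\ge|y|$. Set
$$b=a-s\omega(y),\qquad b'=a-s\omega(y_1),\qquad b_1=a_1-s\omega(y_1).$$
We have $u(b)\le y$, $u(b_1)>y_1$ and $|b'-b_1|\le y_1-y$. Thus $b'$ and $b_1$ lie in the same component $I$ of $\{u>y\}\cap[-1,2]$, while $b\notin I$.

Since $b\ne b'$, we have $|y|<1$. Moreover, $b$ is within
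$$s\log^+\frac{\min(1,\sup_Iu)}{|y|}$$
of an endpoint of $I$.

Let $n(t)$ be the number of components of $\{u>t\}\cap[-1,2]$. For $t\ge|y|$, at most $n(t)$ of the intervals $I$ have $\sup_Iu>t$. The selected points at height $y$ therefore have total length at most $2s\int_{|y|}^1n(t)\,dt/t$. Integrating in $y$, their area is at most
$$4s\int_0^1n(t)\,dt\le4s\Big(1+\int_{-1}^2|u'|\Big)\le16s .$$
Here we used Banach's formula $\int\#u^{-1}(t)\,dt=\int|u'|$ on $[-1,2]$.

When the selected member is the upper one, the same argument applies to the components of $\{u<y\}$. In that case $b'$ lies in the closure of $I$, which is sufficient. ∎

**Proof of Theorem 4.** Let $F_\mu$ be the distribution function of μ, and put $E_\mu=\{(x,t)\in\mathbb R^2:t<F_\mu(x)\}$. Then $W_1(\mu,\nu)=|E_\mu\triangle E_\nu|$. Consider the boxes
$$B_k=(4^k,4^{k+1})\times(2^{-k-1},2^{-k}).$$
The completed graph of $F_\mu$ is monotone, so it meets at most one box. Let $\mathcal A_k$ consist of the measures whose graph meets $B_k$. These sets are disjoint.

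The affine chart
$$x=4^k\Big(2+\frac{a-y}2\Big),\qquad t=2^{-k}\Big(\frac23+\frac{a+y}8\Big)$$
has Jacobian $2^{k-3}$. For small $s$ it maps $Q$ and $H_\pm Q$ into $B_k$. In this chart, $E_\mu$ equals some $E(u)$ up to a null set.

Apply $h_\pm$ with $s=s_k=c\gamma2^{-k}$, followed by Lemma 2. The resulting lower set agrees with $E(u)$ outside $Q$, so it represents a measure $\varphi_k^\pm\mu\in\mathcal P_1$. If $\mu\notin\mathcal A_k$, the shear changes nothing, and we take $\varphi_k^\pm\mu=\mu$. The set $\mathcal A_k$ is preserved, because the graph is unchanged in $B_k\setminus Q$.

Choose $c$ small. By (14) and Lemma 2,
$$\operatorname{dis}\varphi_k^+\le\gamma/2,\qquad W_1(\varphi_k^+\varphi_k^-\mu,\mu)\le\gamma .$$
The second inequality gives (T5). Hence the maps $\varphi_k^+$ glue to a γ-analogy φ.

Put $L=\frac12s_k\log(1/s_k)$, so that $L\le\sqrt{s_k}$. Choose $\mu_k$, supported in $[4^k,4^{k+1}]$, whose function $u$ is a triangle wave on $[-\frac12,\frac32]$ with slopes $\pm1$ and range $[0,L]$. The shear shifts this wave by $L$, which is half its period. For large $k$ it changes an area of at least $L/3$. By Lemma 2,
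$$W_1(\varphi\mu_k,\mu_k)\ge2^{k-3}(L/3-Cs_k)\ge c\gamma k .$$

Every isometry $U$ of $(\mathcal P_1(\mathbb R),W_1)$ is induced by a map $x\mapsto\pm x+b$ [9]. Suppose that $U$ is within $M$ of φ on the ball $|\mu|\le R$. Since φ fixes $\delta_0$, we have $|b|\le M$.

If $U$ is a reflection, the fixed state $\delta_{-R}$ gives $M\ge R$. If $U$ is a translation, then $2M\ge W_1(\varphi\mu_k,\mu_k)$ whenever $4^{k+1}\le R$. Taking the largest such $k$ completes the proof. ∎

## 4. Discussion of results

Table 1 summarizes the estimates. The upper bounds hold for every γ-analogy. Each lower bound is attained by a single program for all large $R$.

**Table 1.** Worst-case growth of $\Delta_\varphi(R)/\gamma$ in terms of $x=R/\gamma$, up to constant factors.

| State space | Lower bound | Upper bound |
|---|---|---|
| Banach space [2–5] | $1$ | $1$ |
| $W_2$ and $SW$, all $d$ | $x^{1/2}$ | $x^{1/2}$ |
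| $W_p$, $1<p<2$, all $d$ | $x^{1-1/p}$ | $x^{1/2}$ |
| $W_p$, $2<p<\infty$, all $d$ | $x^{1/p}$ | $x^{1-1/p}$ |
| $W_1$, $d=1$ | $\log x$ | not determined |

In Banach spaces, surjectivity removes the square-root error of the classical counterexample. In Wasserstein spaces the error persists for bijections. Its cause is that a weight change of size $s$ costs $s^{1/p}$, a fact used in [11] to prove exact rigidity.

Stability under reweighting is known for $W_1$ in Bayesian inversion [19]. The additional point in Lemma 1 is that the coefficient of $D^p$ is exactly one and the remainder is linear in $D$. For $p=2$, reweighting can therefore move states by $\sqrt s$ while changing their mutual distances by only $O(s)$.

In Hoare logic, Theorem 1(c) shows which guarantees survive. Let $S$ be a γ-analogy for $W_p$ with $p>1$, and let $U$ be its isometry. For every convex 1-Lipschitz loss $f$ and every threshold $t$, the following triple is valid:
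$$\Big\{\int f\,d(U\mu)\le t-14\gamma\Big\}\ S\ \Big\{\int f\,d(\varphi\mu)\le t\Big\}.$$
The margin depends on neither the dimension nor the spread of the data. By Theorem 3 and Kantorovich duality, no such margin exists in general for all Lipschitz losses.

Some questions remain open. We have not found the optimal growth rate for $p\ne2$. We also do not know whether a uniform converse holds for $W_1$ when $d\ge2$. The numerical constants in Theorem 1 have not been optimized.

## 5. Conclusion

For the Wasserstein metrics treated here, the metric triples of the analogy theorem do not imply stability with any finite parameter, even up to an isometry. Equivalently, the Hyers–Ulam theorem fails in these spaces.

For the two quadratic metrics, the optimal replacement is a displacement of order $\sqrt{\gamma\sigma}+\gamma$. For $W_p$ with $p>1$, a uniform converse with error $14\gamma$ holds for the expectations of convex 1-Lipschitz losses.
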